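# Adaptive Teaching of All Bounded Temporal Logic Formulas with Polynomially Many Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Teaching algorithms for temporal logic formulas have so far worked with an explicit list of hypotheses, whereas the logic has exponentially many formulas of each size. We study the whole of bounded linear temporal logic, for two natural learners. A learner that prefers the *smallest* consistent formula can require $2^{\Omega(T/\log^3T)}$ demonstrations for a target of size $O(T)$ and time span $T$. In contrast, every formula can be taught exactly, with polynomially many demonstrations, to a learner that prefers the *smallest edit* of its current hypothesis. The teacher works in adaptive rounds, uses only true labels, and builds intermediate targets from the learner's earlier wrong answers. It succeeds even if the learner minimizes only approximately. We also determine the value of interaction: with $R\le T^{1-\eta}$ rounds, for any fixed $\eta>0$, the worst-case cost lies between $2^{\Omega(T/(R\log^3T))}$ and $2^{O(T/R)}$. For approximate minimizers, the cost is exponential again if the teacher is non-adaptive or gives one demonstration per round.

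## 1. Introduction

In machine teaching, a teacher who knows a target hypothesis chooses the data from which a learner infers it [2]. Xu, Chen and Topcu [1] brought this framework to task specifications in temporal logic. Their algorithm takes a list of candidate formulas, and its guarantee is relative to the optimal teacher, whose cost is left undetermined. Their experiments show gains from observing the learner and from intermediate targets supplied by an oracle. They propose extending the work to more general formulas and to specific inference algorithms.

The basic question is whether a natural learner can be taught an *arbitrary* formula from few demonstrations. A formula of size $n$ has exponentially many competitors, and a competitor may differ from it on very few trajectories. Eliminating all of them can be too expensive even for an optimal teacher.

In this paper, we answer the question for two preferences. Minimizing size, as in SAT-based inference [5], makes teaching exponentially expensive. Minimizing the change to the current syntax graph allows every formula of size $n$ and time span $T$ to be taught with $O(n^2T^4)$ demonstrations. The teacher never eliminates all competitors. It steers the learner until a correct formula is only a few edits away, where there are only polynomially many competitors.

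Table 1 summarizes the results. All are unconditional, and a single target gives all the lower bounds.

**Table 1.** Worst-case number of demonstrations for targets of size $O(T)$ and time span at most $T$. The tolerance is the amount by which an edit may exceed the smallest one, and $\eta>0$ is any constant.

| Learner prefers | Teacher | Demonstrations |
|---|---|---|
| smallest formula | any | $2^{\Omega(T/\log^3T)}$ |
| smallest edit, tolerance 1 | non-adaptive | $2^{\Omega(\sqrt T/\log^3T)}$ |
| smallest edit, large constant tolerance | adaptive, one demonstration per round | $2^{\Omega(T)}$ |
| smallest edit, any fixed tolerance | adaptive, $R\le T^{1-\eta}$ rounds | $2^{\Omega(T/(R\log^3T))}$ to $2^{O(T/R)}$ |
| smallest edit, any fixed tolerance | adaptive, $O(T^{1+\eta})$ rounds | $T^{O(1)}$ |

**Related Work**

Unique characterizations of temporal formulas, which must work for every consistent learner, are studied in [6, 7]. Preference-based teaching [3] uses knowledge of the learner. A finite class $\mathcal C$ has a specially designed preference under which $\log_2|\mathcal C|$ examples suffice [8], but this gives no bound for a prescribed learner. Local preferences and intermediate-target oracles come from Chen et al. [4], who prove adaptivity gaps for rectangles and lattices. Related interactive models appear in [9, 10]. Exponential lower bounds for certifying a circuit against slightly larger circuits are given in [18]. Our lower bounds need competitors much smaller than the target.

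The closest positive results teach circuits gate by gate, either by changing labels [11] or by filtering correctly labeled examples [12]. There the learner is designed for the protocol, fits only the current round, and learns approximately. Our learner must fit all past demonstrations and ends up exactly correct. Learners that reuse a library across several targets are studied in [13].

Our recursion follows Schapire's boosting [14], grouping by the number of earlier errors as in Freund [15]. Its base case is the Occam bound [16]. The additional difficulty is that the teacher cannot combine hypotheses itself. It must make the learner do so, using demonstrations alone. Our lower bounds use polynomial fingerprinting and are in the spirit of Angluin's approximate fingerprints [17].

## 2. Parametric Linear Temporal Logic

We use the bounded (F,G)-fragment pLTL$_f$ of [1]. Fix a finite state set $S$ with $|S|\ge2$ and a finite set of atomic predicates $\pi$ on $S$. The formulas are
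$$\phi:=\top\mid\pi\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid F_{\le\tau}\phi\mid G_{\le\tau}\phi,\qquad\tau\in\mathbb N.$$

**Definition 1.** On a trajectory $\rho=s_0\cdots s_{L-1}$, a formula has a value in $\{0,\frac12,1\}$ at each time $t$.

- The formula $\top$ has value 1.
- A predicate has its truth value at $s_t$ if $t<L$, and value $\frac12$ otherwise.
- Negation sends $v$ to $1-v$, while $\wedge$ and $\vee$ take the minimum and maximum.
- The operators $G_{\le\tau}$ and $F_{\le\tau}$ take the minimum and maximum over times $t,\dots,t+\tau$.

We write $\phi(\rho)$ for the value at time 0.

The values 1 and 0 are strong satisfaction and strong violation in the sense of [1]. Both persist when the trajectory is extended.

**Definition 2.** The *size* of $\phi$ is the cardinality of its set $\mathrm{Sub}(\phi)$ of distinct subformulas. Its *time span* is 1 for $\top$ and predicates, is the maximum span of the arguments for Boolean connectives, and increases by $\tau$ under $F_{\le\tau}$ and $G_{\le\tau}$. For $T\ge2$, the set $\Phi_T$ consists of all formulas of time span at most $T$.

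Each formula in $\Phi_T$ defines a Boolean function on $\mathcal X=S^T$. Two formulas are *equivalent* if these functions coincide, in which case they agree on all longer trajectories too. Put $H=\log_2|\mathcal X|=\Theta(T)$.

## 3. Teaching pLTL$_f$ Formulas in Rounds

### 3.1 Teaching Model

Let $\phi^*\in\Phi_T$ be the target. A *demonstration* is a pair $(\rho,l)$ with $l=\phi^*(\rho)\in\{0,1\}$, where $\rho$ may have any length. It *refutes* $\phi$ if $\phi(\rho)=1-l$. A formula is *consistent* if no demonstration given so far refutes it. It *errs* on $x\in\mathcal X$ if $\phi(x)\ne\phi^*(x)$.

A *hypothesis* is a syntax graph with a marked output. Formally, it is a pair $(\Lambda,\phi)$, where the *library* $\Lambda\subset\Phi_T$ is finite and closed under subformulas, and $\phi\in\Lambda$. We consider the local preference
$$\sigma\big((\Lambda',\phi');(\Lambda,\phi)\big)=|\Lambda'\,\triangle\,\Lambda|,$$
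the Manhattan distance between the two graphs. A nearest consistent hypothesis never deletes a node. The next definition also allows inexact minimization.

**Definition 3.** Fix integers $a\ge1$ and $b\ge0$. An *$(a,b)$-learner* keeps its hypothesis $(\Lambda,\phi)$ while $\phi$ is consistent. Otherwise, let
$$\delta=\min\{|\mathrm{Sub}(\psi)\setminus\Lambda| : \psi\in\Phi_T\text{ is consistent}\}.$$
The learner moves to any $(\Lambda',\phi')$ such that $\phi'$ is consistent, $\Lambda'\supseteq\Lambda$, and $|\Lambda'\setminus\Lambda|\le a\delta+b$. The $(1,0)$-learner is called *exact*.

The definition also covers learners whose only state is a formula. Suppose an edit costs 1 per subformula added and $\gamma>2$ per subformula removed. If a consistent $\psi$ omits a subformula of the current $\phi$, then $\psi\vee(\psi\wedge\phi)$ is consistent and cheaper. A minimizer of this distance is therefore a $(1,2)$-learner with $\Lambda=\mathrm{Sub}(\phi)$.

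**Definition 4.** In each *round*, the teacher gives a finite batch of demonstrations and the learner then updates. Teaching ends when the learner's formula is equivalent to $\phi^*$. An *adaptive* teacher sees the hypothesis after each round, while a *non-adaptive* teacher fixes all batches in advance. Following [1], the *AN cost* is the number of demonstrations and the *AL cost* is their total length. Both are taken in the worst case over the learner's choices.

In [1], the learner updates after every demonstration. We allow larger batches, and Theorem 6 shows that they are needed for approximate minimizers.

Throughout, $n$ bounds the sizes of the target and of the initial library. Implied constants may depend on $a$, $b$, $\eta$, $S$ and the predicates.

### 3.2 TLIT: Teaching pLTL$_f$ Formulas with Intermediate Targets

For the current library $\Lambda$, let
$$\mathcal N(\Lambda,c)=\{\psi\in\Phi_T:|\mathrm{Sub}(\psi)\setminus\Lambda|\le c\}.$$
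The teacher uses two kinds of round. Each returns the learner's formula at the end of that round.

**Approximate$(\mathcal A,\varepsilon)$.** The input is a family $\mathcal A$ of subsets of $\mathcal X$. Let $K=|\mathcal N(\Lambda,an+b)|$. For each nonempty $A\in\mathcal A$, show at most $\lfloor\varepsilon^{-1}\ln K\rfloor+1$ trajectories from $A$. Choose them to refute every formula of $\mathcal N(\Lambda,an+b)$ that errs on more than $\varepsilon|A|$ points of $A$.

**Consolidate$(u,Y)$.** The input is a consistent formula $u\in\Phi_T$, the *intermediate target*, and a set $Y\subseteq\mathcal X$. Let $c=|\mathrm{Sub}(u)\setminus\Lambda|$. Go through the formulas $\psi\in\mathcal N(\Lambda,ac+b)$. Whenever $\psi$ is not yet refuted and errs at a point of $Y$ where $u$ is correct, add one such point to the batch.

Consolidation need not make the learner adopt $u$. It makes the learner adopt a formula that is correct on $Y$ wherever $u$ is, which is enough.

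> **Algorithm 1: TLIT**, with integer parameters $q\ge2$ and $d\ge0$
>
> Put $\varepsilon_0=\frac14\,2^{-H/q^d}$ and call Teach$(d,\{\mathcal X\})$.
>
> **Teach$(i,\mathcal A)$:**
> 1. If $i=0$, return Approximate$(\mathcal A,\varepsilon_0)$.
> 2. For $j=1,\dots,2q-1$:
>    - For $A\in\mathcal A$ and $0\le e<q$, let $A_{j,e}$ be the set of points of $A$ on which exactly $e$ of $\psi_1,\dots,\psi_{j-1}$ err.
>    - Set $\psi_j\leftarrow$ Teach$(i-1,\{A_{j,e}:A\in\mathcal A,\ 0\le e<q\})$.
> 3. Return Consolidate$\big(\mathrm{Maj}(\psi_1,\dots,\psi_{2q-1}),\ \bigcup\mathcal A\big)$.

The restriction $e<q$ withholds the trajectories on which the majority is already certain to be wrong. Showing one of them would refute the intermediate target of Step 3 before the learner could reach it.

## 4. Adaptive Teaching of pLTL$_f$ Formulas

### 4.1 Teaching Complexity

All proofs are in the appendix. The teachers in this section use demonstrations of length $T$, so their AL cost is $T$ times their AN cost.

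**Theorem 1.** *For every target $\phi^*\in\Phi_T$ of size at most $n$ and every $(a,b)$-learner, TLIT ends with a formula equivalent to $\phi^*$. It uses at most $R=(2q)^d$ rounds, and*
$$\text{AN-Cost}\ \le\ O\big(2^{H/q^d}R^2\,n\log(nTR)\big)+(nTR)^{O(q^2)}.$$
*The learned formula has size $O(nR)$.*

**Corollary 1.** *Fix $\eta>0$.*

1. *Every target can be taught in $O(T^{1+\eta})$ rounds with $(nT)^{O(1)}$ demonstrations.*
2. *If $n\le T^{O(1)}$ and $1\le R\le T^{1-\eta}$, every target can be taught in $R$ rounds with $2^{O(T/R)}$ demonstrations.*

For the exact learner, using more rounds gives a small exponent.

**Theorem 2.** *Every target in $\Phi_T$ of size at most $n$ can be taught to the exact learner in $O(T^2)$ rounds with $O(n^2T^4)$ demonstrations.*

The proof of Theorem 1 uses only the presence of $\wedge$ and $\vee$, a polynomial number of operators of bounded arity, and the finiteness of $\mathcal X$. It therefore still applies when Next, Until or past operators are added. The set $\mathcal X$ may also be any finite set of trajectories on which the formulas take Boolean values, such as the length-$T$ paths of a robot's transition system. The conclusion is then exact agreement with the target on $\mathcal X$.

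### 4.2 Teaching with Integer Programming

The teacher does not need to list the exponentially many formulas in $\mathcal N(\Lambda,an+b)$.

**Theorem 3.** *For every $\beta\in(0,1)$, the teachers of Corollary 1(1) and Theorem 2 have randomized implementations that succeed with probability at least $1-\beta$. Given an oracle for 0–1 integer programming, their number of demonstrations and expected running time are polynomial in $n$, $T$ and $\log(1/\beta)$.*

## 5. Lower Bounds

In this section, $T$ is sufficiently large, and there are two predicates whose four truth combinations all occur in $S$. The initial hypothesis is $(\{\top\},\top)$. Demonstrations may have any length.

### 5.1 Teaching under the Global Size Preference

We first bound the cost of teaching a learner that minimizes size. The same target limits what an $(a,b)$-learner can acquire in one round.

**Theorem 4.** *There is a target $\phi^*_T\in\Phi_T$ of size $O(T)$ for which the following holds in every successful session with $M$ demonstrations.*

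1. *If the learner outputs a consistent formula of $\Phi_T$ whose size is within a constant factor of the minimum, then $M\ge2^{\Omega(T/\log^3T)}$.*
2. *If the learner is an $(a,b)$-learner and the session has $R$ rounds, then $R\log(2M)=\Omega(T/\log^3T)$.*

Both parts hold however ties are broken. Part 2 shows that the exponent in Corollary 1(2) is optimal up to a factor $O(\log^3T)$. It also shows that polynomial cost requires $\Omega(T/\log^4T)$ rounds, which nearly matches Corollary 1(1).

The construction also applies to ordinary LTL, and hence to the minimum-size learner of Neider and Gavran [5].

**Corollary 2.** *Consider LTL with Next and Until over two propositions, with ultimately periodic words as examples. Some formula of size at most $n$ requires $2^{\Omega(n/\log^3n)}$ examples to be taught to a learner that returns a smallest consistent formula.*

### 5.2 Teaching under Local Preferences without Feedback or Batches

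The adaptivity experiments of [1] allow the learner to perturb a nearest hypothesis by one unit. For our distance, such a tolerance makes the gain from adaptivity exponential.

**Theorem 5.** *Every non-adaptive teacher for $\phi^*_T$, with any number of rounds, has AN cost $2^{\Omega(\sqrt T/\log^3T)}$ against $(1,1)$-learners and $2^{\Omega(T/\log^3T)}$ against $(2,0)$-learners.*

**Theorem 6.** *There is an absolute constant $b_0$ such that every adaptive teacher for $\phi^*_T$ giving one demonstration per round has AN cost greater than $2^{\lfloor T/2\rfloor-1}$ against $(1,b_0)$-learners.*

By Corollary 1, an adaptive teacher using batches teaches the same target to all these learners at polynomial cost.

## 6. Conclusion

Every bounded temporal formula can be taught exactly, at polynomial cost, to a learner that makes small edits. This is impossible for a learner that minimizes size. The trade-off between rounds and demonstrations is tight up to a polylogarithmic factor in the exponent.

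Two questions remain open. Theorems 5 and 6 use the learner's tolerance, and we do not know whether they hold for the exact learner. For unbounded operators, our upper bounds give correctness on a chosen finite set of trajectories. We do not know whether equivalence on all trajectories can be taught with a number of demonstrations polynomial in $n$ alone.

# APPENDIX

## A. Proofs of the Upper Bounds

### Proof of Theorem 1

We begin with a count and an analysis of the two kinds of round.

**Lemma 1.** *If $|\Lambda|\le\ell$ and $c,\ell\ge1$, then $|\mathcal N(\Lambda,c)|\le(T(\ell+c))^{O(c)}$. Moreover, $|\mathcal N(\Lambda,1)|=O(\ell^2+T\ell)$.*

*Proof.* List the new subformulas with arguments before their parents. Each is specified by one of $O(T)$ symbols and at most two of at most $\ell+c$ earlier formulas. Then choose the output. For $c=1$, there are $O(\ell^2)$ choices with a binary operator and $O(T\ell)$ other choices. ∎

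The target is always consistent, so $\delta\le n$ in every round. After $R\ge1$ rounds the library therefore has size at most
$$n+R(an+b)=O(nR).\tag{A.1}$$

**Lemma 2.**

1. *The batch required by Approximate$(\mathcal A,\varepsilon)$ exists. The returned formula errs on at most $\varepsilon|A|$ points of each $A\in\mathcal A$.*
2. *The formula returned by Consolidate$(u,Y)$ is correct at every point of $Y$ where $u$ is correct.*
3. *Suppose that every intermediate target in a session has at most $c$ subformulas outside the library when it is used. Then all consolidation rounds together use at most $|\mathcal N(\Lambda_{\rm end},ac+b)|$ demonstrations, where $\Lambda_{\rm end}$ is the final library.*

*Proof.* (1) Draw $k>\varepsilon^{-1}\ln K$ independent uniform points of $A$. A formula erring on more than $\varepsilon|A|$ points survives with probability at most $e^{-\varepsilon k}<1/K$. By the union bound, some choice refutes all such formulas in $\mathcal N(\Lambda,an+b)$. The learner's next formula is consistent, and it belongs to this set because $\delta\le n$.

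(2) The formula $u$ is correct on the new batch, so it remains consistent. Hence $\delta\le c$, and the learner's next formula belongs to $\mathcal N(\Lambda,ac+b)$. Every member of this set that violates the conclusion has been refuted.

(3) Each demonstration refutes a previously unrefuted member of $\mathcal N(\Lambda,ac+b)$. This set is contained in $\mathcal N(\Lambda_{\rm end},ac+b)$, since libraries only grow. ∎

Define $\varepsilon_i=\frac14(4\varepsilon_0)^{q^i}$. Then $\varepsilon_i=4^{q-1}\varepsilon_{i-1}^q$.

**Lemma 3.** *Every intermediate target used by Teach$(i,\mathcal A)$ is consistent when it is used. The call takes at most $(2q)^i$ rounds and shows only points of $\bigcup\mathcal A$. It returns the learner's current formula, which errs on at most $\varepsilon_i|A|$ points of each $A\in\mathcal A$.*

*Proof.* We use induction on $i$. The case $i=0$ is Lemma 2(1). Let $i\ge1$ and $u=\mathrm{Maj}(\psi_1,\dots,\psi_{2q-1})$. The number of rounds is at most $(2q-1)(2q)^{i-1}+1\le(2q)^i$. Every point shown lies in $\bigcup\mathcal A$, by construction and the induction hypothesis.

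*(i) The majority is consistent.* Each $\psi_j$ is correct on all demonstrations given up to the end of the $j$-th recursive call. In particular, all the $\psi_j$ are correct on demonstrations that precede the present call.

Now let $x$ be shown during the $j$-th recursive call. Then $x\in A_{j,e}$ for some $A$ and some $e<q$, so fewer than $q$ of $\psi_1,\dots,\psi_{j-1}$ err on $x$. None of $\psi_j,\dots,\psi_{2q-1}$ errs on $x$. Hence $u$ is correct on $x$.

*(ii) The majority is accurate.* Fix $A\in\mathcal A$ and write $\varepsilon=\varepsilon_{i-1}$. The formula $\psi_j$ errs on at most an $\varepsilon$ fraction of each $A_{j,e}$ with $e<q$. Thus, with $A_{j,-1}=\emptyset$,
$$|A_{j+1,e}|\le|A_{j,e}|+\varepsilon|A_{j,e-1}|.$$
Induction on $j$ gives $|A_{j,e}|\le\binom{j-1}{e}\varepsilon^e|A|$.

If $u$ errs on $x\in A$, then some $\psi_j$ makes the $q$-th error on $x$, and $x\in A_{j,q-1}$. The number of such points is at most
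$$\sum_{j=1}^{2q-1}\varepsilon|A_{j,q-1}|\le\binom{2q-1}{q}\varepsilon^q|A|\le4^{q-1}\varepsilon^q|A|=\varepsilon_i|A|.$$

By (i), Lemma 2(2) applies to Step 3. The returned formula errs on $A$ only where $u$ does, and (ii) gives the required bound. ∎

We now prove Theorem 1. Since $\varepsilon_d|\mathcal X|=\frac14<1$, the final formula errs nowhere. Lemma 3 bounds the number of rounds, and (A.1) bounds the size.

There are at most $R$ approximation rounds, each with at most $q^d\le R$ sets. By Lemma 1 and (A.1), $\ln K=O(n\log(nTR))$. These rounds give the first term of the cost.

Every $\psi_j$ stays in the library. Their majority needs at most $4q^2$ further connectives. Indeed, the formulas $t_{j,e}$ stating that at least $e$ of $\psi_1,\dots,\psi_j$ hold can be built by
$$t_{j,e}=t_{j-1,e}\vee(t_{j-1,e-1}\wedge\psi_j),\qquad j\le2q-1,\quad e\le q.$$
Boolean connectives do not increase the time span. Lemmas 1 and 2(3) now bound the total consolidation cost by $(nTR)^{O(q^2)}$. ∎

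### Proof of Corollary 1

(1) Choose a constant $q$ with $\log_q2\le\eta$, and let $d=\lceil\log_qH\rceil$. Then $H/q^d\le1$ and $(2q)^d\le2qH^{1+\eta}$.

(2) Let $d=\lceil3/\eta\rceil$. If $R<4^d$, show all of $\mathcal X$ in one round, at cost $2^H=2^{O(T/R)}$. Otherwise take $q=\lfloor R^{1/d}/2\rfloor\ge2$. Then $(2q)^d\le R$ and $H/q^d\le4^dH/R$. Also
$$q^2\log(nTR)=O(T^{2\eta/3}\log T)=O(T/R).$$
Both terms in Theorem 1 are therefore $2^{O(T/R)}$. ∎

### Proof of Theorem 2

Write $[g]$ for the set of points of $\mathcal X$ that satisfy $g$. Let $P=[\phi^*]$, $Q=\mathcal X\setminus P$, $k=\lfloor H\rfloor+1$ and $\varepsilon=1/(2k)$.

A *phase* for a set $P'\subseteq P$ begins with $g\leftarrow\text{Approximate}(\{P',Q\},\varepsilon)$. It then repeats the following two rounds $k-1$ times:
$$h\leftarrow\text{Approximate}(\{P'\cap[g],\,Q\cap[g]\},\varepsilon),\qquad g\leftarrow\text{Consolidate}(g\wedge h,\mathcal X).$$
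The intermediate target $g\wedge h$ is consistent. Both conjuncts are correct on the earlier demonstrations, and on the batch that produced $h$ we have $g=1$.

By Lemma 2, each repetition multiplies $|Q\cap[g]|$ by at most $\varepsilon$ and $|P'\cap[g]|$ by at least $1-\varepsilon$. At the end of the phase,
$$|Q\cap[g]|\le\varepsilon^k2^H<1,\qquad|P'\cap[g]|\ge(1-\varepsilon)^k|P'|\ge|P'|/2.$$

Run one phase for $P$ and call its result $\alpha$. While $[\alpha]\ne P$, run a phase for $P\setminus[\alpha]$, obtaining $g$, and set
$$\alpha\leftarrow\text{Consolidate}(\alpha\vee g,\mathcal X).$$
Since $[\alpha]\subseteq P$, the formula $\alpha\vee g$ is correct wherever $g$ is, and so it is consistent. By Lemma 2(2), the inclusion $[\alpha]\subseteq P$ is preserved and $|P\setminus[\alpha]|$ is at least halved. After at most $k$ phases, the learner's formula is equivalent to $\phi^*$.

There are $O(T^2)$ rounds, so the final library has size $\ell=O(nT^2)$. The approximation rounds use $O(nT^3\log(nT))$ demonstrations in total. Each intermediate target has at most one new subformula. Since the learner is exact, Lemmas 1 and 2(3) bound the consolidation cost by $O(\ell^2+T\ell)=O(n^2T^4)$. ∎

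### Proof of Theorem 3

Every set used by these teachers is defined by a polynomial-size Boolean combination of $\phi^*$ and library formulas. Unrolling time gives a Boolean circuit of size polynomial in $n$ and $T$ for that set. Satisfiability of such a circuit is a 0–1 integer program of polynomial size.

A consolidation round enumerates polynomially many formulas and solves one satisfiability problem for each.

For approximation rounds we use the theorem of [19]: a uniformly random satisfying assignment of a satisfiable circuit can be generated in expected polynomial time with an NP oracle. Let $B$ be a polynomial bound on the total number of sets $A$ in the session, and let $\bar K$ be the bound on $K$ from Lemma 1. Draw $\lceil\varepsilon^{-1}\ln(\bar KB/\beta)\rceil$ points from each nonempty $A$. Conditionally on the past, this sample fails the requirement of Approximate with probability at most $\beta/B$. A union bound gives the success probability. The teacher stops after the stated number of rounds in any case. ∎

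## B. Proofs of the Lower Bounds

### Proof of Theorem 4

The target prescribes the values of one predicate on an initial segment of the trajectory. Its competitors check only a hash of these values. A second predicate serves as a clock, which lets a very small formula compute the hash.

Call the predicates $p$ and $\mathit{tick}$. Choose $N=2^m$ with $T/8<N\le T/4$. We evaluate the following formulas on infinite trajectories, where all values are Boolean. The operator
$$\bigcirc\phi:=G_{\le1}\phi\vee(\neg\phi\wedge F_{\le1}\phi)$$
states that $\phi$ holds at the next time. It adds $O(1)$ to the size and 1 to the time span.

Let $C_i$ be $\mathit{tick}$ for even $i$ and $\neg\mathit{tick}$ for odd $i$. Starting from $\mu_0=\top$, define
$$J_i\phi:=\bigcirc F_{\le2^i-1}(\mu_i\wedge\phi),\qquad\mu_{i+1}:=\mu_i\wedge J_iC_i\wedge J_iJ_iJ_iC_i.$$
Thus $J_i\phi$ holds at $t$ exactly when $\mu_i\wedge\phi$ holds somewhere in $(t,t+2^i]$. With $\oplus$ denoting exclusive or, put
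$$W:=\bigwedge_{i<m}\Big(\mu_{i+1}\wedge G_{\le N-2^i}\big(\mu_i\Rightarrow(\mu_{i+1}\oplus J_i\mu_{i+1})\big)\Big).$$
By induction, $\mu_i$ has time span at most $3\cdot2^i$. Hence $W$ has time span at most $4N\le T$. Its size is $O(m)$, and it does not mention $p$.

**Lemma 4.** *The formula $W$ is satisfiable. On any trajectory satisfying $W$, for $i\le m$ and $0\le t\le N$, the formula $\mu_i$ holds at $t$ if and only if $2^i\mid t$. Consequently, if $2^i\mid t$ and $t\le N-2^i$, then $J_i\phi$ at $t$ has the value of $\phi$ at $t+2^i$.*

*Proof.* Suppose $W$ holds. The assertion about $\mu_0$ is trivial. Assume it for $\mu_i$, with $i<m$; the statement about $J_i$ follows. The $i$-th conjunct of $W$ then says that $\mu_{i+1}$ is true at 0 and alternates along $0,2^i,2\cdot2^i,\dots,N$. At all other times in $[0,N]$ it is false, since it implies $\mu_i$. This proves the assertion for $\mu_{i+1}$.

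For satisfiability, let $\nu(t)$ be the exponent of 2 in $t\ge1$, and make $\mathit{tick}$ true at such $t$ exactly when $\nu(t)$ is even. Then $C_i$ holds at $t\ge1$ exactly when $\nu(t)\equiv i\pmod2$.

We show by induction that $\mu_i$ holds exactly at the multiples of $2^i$. Let $2^i\mid t$. Then $\mu_{i+1}$ holds at $t$ exactly when $C_i$ holds at both $t+2^i$ and $t+3\cdot2^i$.

- If $2^{i+1}\mid t$, both times have $\nu=i$, so $\mu_{i+1}$ holds.
- Otherwise they are consecutive multiples of $2^{i+1}$. One of them has $\nu=i+1$, so $\mu_{i+1}$ fails.

This completes the induction, and the trajectory satisfies $W$. ∎

For $w\in\{0,1\}^N$, let $\phi_w$ be the conjunction of $W$ with $\bigcirc^tp$ for each $w_t=1$ and with $\neg\bigcirc^tp$ for each $w_t=0$. Here $0\le t<N$. The formula $\phi_w$ lies in $\Phi_T$ and has size $O(T)$.

By Lemma 4, these $2^N$ formulas are pairwise inequivalent. By Lemma 1, only $(sT)^{O(s)}$ formulas of $\Phi_T$ have size at most $s$. We can therefore fix $w$ so that
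$$\text{every formula of }\Phi_T\text{ equivalent to }\phi_w\text{ has size at least }s_0=\Omega(T/\log T).\tag{B.1}$$
Set $\phi^*_T=\phi_w$.

**Lemma 5.** *For any $M\ge1$ demonstrations of $\phi_w$, some $\xi\in\Phi_T$ of size $O(\log^2T\cdot\log(2M))$ is consistent with all of them.*

*Proof.* Let $\mathbb F$ be the field with $2^f$ elements, where $f=\lceil\log_2(2m)\rceil$. For $y\in\{0,1\}^N$, define the multilinear polynomial
$$P_y(\lambda_0,\dots,\lambda_{m-1})=\sum_{j<N}y_j\prod_{i<m}\lambda_i^{j_i},$$
where $j_i$ is the $i$-th binary digit of $j$. If $y\ne w$, then $P_y-P_w$ is nonzero and has degree at most $m$. By the Schwartz–Zippel lemma, a uniform $\lambda\in\mathbb F^m$ satisfies $P_y(\lambda)=P_w(\lambda)$ with probability at most $m/2^f\le\frac12$.

Fix $\lambda$. Represent an $\mathbb F$-valued signal by $f$ formulas, one for each coordinate over $\mathbb F_2$. Let $v_0$ be $p$, regarded as $0$ or $1$ in $\mathbb F$, and put
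$$v_{i+1}=v_i+\lambda_i\cdot J_iv_i,$$
with $J_i$ applied to each coordinate. Multiplication by the constant $\lambda_i$ is $\mathbb F_2$-linear, so each level adds $O(f^2)$ subformulas. By induction, $v_i$ has time span at most $3\cdot2^i$.

Suppose that $W$ holds, and let $y$ list the first $N$ values of $p$. By Lemma 4 and induction on $i$, whenever $2^i\mid t$ and $t\le N-2^i$,
$$v_i(t)=\sum_{j<2^i}y_{t+j}\prod_{k<i}\lambda_k^{j_k}.$$
In particular, $v_m(0)=P_y(\lambda)$. Let $E_\lambda$ be the formula stating that $v_m$ equals the constant $P_w(\lambda)$. Its size is $O(mf^2)=O(\log^2T)$.

Take $r=\lfloor\log_2M\rfloor+1$ independent uniform points $\lambda^1,\dots,\lambda^r\in\mathbb F^m$, and put
$$\xi=W\wedge E_{\lambda^1}\wedge\dots\wedge E_{\lambda^r}.$$
Fix a demonstration and an infinite extension of its trajectory. If the demonstration refutes $\xi$, then $\xi$ and $\phi_w$ differ on the extension. This requires that $W$ holds, that $y\ne w$, and that all $r$ tests pass. The probability is at most $2^{-r}<1/M$. By the union bound, some choice of $\xi$ is consistent with all the demonstrations. ∎

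We now prove Theorem 4. Consider a successful session with $M$ demonstrations, and take $\xi$ from Lemma 5. Let $k=O(\log^2T\cdot\log(2M))$ be its size. This formula was consistent throughout the session.

In part 1, the learner's output has size $O(k)$. By (B.1), $k=\Omega(T/\log T)$, which gives the bound on $M$.

In part 2, we have $\delta\le k$ in every round. Hence $s_0\le1+R(ak+b)$, and so $R\log(2M)=\Omega(T/\log^3T)$. ∎

### Proof of Corollary 2

Take $N=2^m=\Theta(n)$, and let $\bigcirc$ be the Next operator. Define the $\mu_i$ as before, but using
$$J_i\phi:=\bigcirc\big(\neg\mu_i\ \mathcal U\ (\mu_i\wedge\phi)\big).$$
This formula reads $\phi$ at the next later time at which $\mu_i$ holds. Replace $W$ by
$$\mu_m\wedge V\wedge\bigcirc(V\ \mathcal U\ \mu_m),\qquad V:=\bigwedge_{i<m}\big(\mu_i\Rightarrow(\mu_{i+1}\oplus J_i\mu_{i+1})\big).$$

The trajectory constructed in Lemma 4 satisfies this formula, by the same induction. Conversely, in any model let $L>0$ be the first positive time at which $\mu_m$ holds. Then $V$ holds on $[0,L)$, and every $\mu_i$ holds at $0$ and at $L$. The alternation argument shows that, on $[0,L]$, the formula $\mu_i$ holds exactly at the multiples of $2^i$. Hence $L=N$, and Lemma 4 remains valid.

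There are $(s+1)^{O(s)}$ LTL formulas of size at most $s$. Thus (B.1), Lemma 5 and the proof of Theorem 4(1) apply with $N$ in place of $T$ and no restriction on the time span. ∎

### Proof of Theorem 5

Suppose a non-adaptive teacher has finite worst-case cost $M$. Apply Lemma 5 to its first $M$ demonstrations, obtaining $\xi$ of size $k=O(\log^2T\cdot\log(2M))$.

Consider the following choices of a $(1,1)$-learner whenever its formula is refuted.

- If $\xi\in\Lambda$, it switches to $\xi$ and adds nothing.
- Otherwise it makes a smallest repair, which adds $\delta\le k$ subformulas. If $\xi$ is still missing, it also adds one missing subformula of $\xi$ whose arguments are present.

After at most $k$ revisions, $\xi$ is in the library and the library stops growing. Its size never exceeds $1+k(k+1)$. The teacher succeeds against these choices, so (B.1) gives $k=\Omega(\sqrt{T/\log T})$. This implies the first bound.

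A $(2,0)$-learner can accompany a smallest repair of cost $\delta$ by $\delta$ missing subformulas of $\xi$, or by all of them if fewer remain. The repairs before the revision that completes $\xi$ then have total cost at most $k$. The repair in that revision also costs at most $k$. The library therefore has size at most $1+3k$, and (B.1) gives the second bound. ∎

### Proof of Theorem 6

We describe a learner that confines each repair to a small set of trajectories.

For $v\in\{0,1\}^d$, let $D^0_v$ state that the values of $p$ at times $0,2,\dots,2d-2$ spell $v$. Let $D^1_v$ state the same for times $1,3,\dots,2d-1$. Build each by conjoining one formula $\bigcirc^jp$ or $\neg\bigcirc^jp$ to the formula for the preceding prefix.

Let $\Gamma_d$ be the set of all subformulas of these formulas for strings of length at most $d$. Then $|\Gamma_d|\le C2^d$ for an absolute integer constant $C$, and $\Gamma_d\subset\Phi_T$ for $d\le\lfloor T/2\rfloor$. List $\Gamma_{\lfloor T/2\rfloor}$ so that arguments precede their parents and each $\Gamma_d$ is an initial segment.

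Consider the $t$-th revision, where $t\le2^{\lfloor T/2\rfloor-1}$. Put $d=\lceil\log_2t\rceil+1$, so that $2t\le2^d<4t$. Let $\phi$ be the current formula and $\rho$ the trajectory that has just refuted it. The learner does the following.

1. It adds the next $4C$ formulas of the list, or all that remain. Its library now contains $\Gamma_d$.
2. It chooses a consistent formula $u$ attaining the minimum $\delta$ of Definition 3.
3. It chooses $v,v'\in\{0,1\}^d$ such that $\chi=D^0_v\wedge D^1_{v'}$ is true on some extension of $\rho$. In particular, $\chi(\rho)\ne0$.
4. It adopts $\phi'=(\chi\wedge u)\vee(\neg\chi\wedge\phi)$.

This adds at most $\delta+b_0$ subformulas, where $b_0=4C+5$.

We check that $\phi'$ is consistent. Take any demonstration; it does not refute $u$. By Definition 1, for either label, it can refute $\phi'$ only if it gives $\chi$ the value 0 and refutes $\phi$. The earlier demonstrations do not refute $\phi$, and the new one has $\chi(\rho)\ne0$. So these are valid choices for a $(1,b_0)$-learner.

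Finally, draw a random trajectory whose $p$-values are independent fair bits. The $t$-th revision changes the learner's formula only where $\chi$ holds, an event of probability $4^{-d}\le1/(4t^2)$. Through the first $2^{\lfloor T/2\rfloor-1}$ revisions, the formula therefore differs from $\top$ with probability at most
$$\sum_{t\ge1}\frac1{4t^2}<\frac12.$$
The target $\phi^*_T$ differs from $\top$ with probability at least $1-2^{-N}\ge\frac12$, so it has not been reached. Each revision takes a demonstration, which proves the theorem. ∎
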